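# The Price of a Short Context in Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence pure exploration by a learner that sees only its last $N$ actions and observations, and has no clock or other memory. We consider compact families of noisy bandits or communicating finite-state environments, with $K$ actions and separated hypotheses. The In-Context Pure Explorer (ICPE) of Russo, Welch and Pacchiano ends an episode when its context is full, so on these families it needs $N=\Omega(\log(1/\delta))$ to reach error $\delta$. We determine how far the context can be shortened if it slides instead.

Suppose that $\log\log(1/\delta)/N\to h$ as $\delta\to0$. For $h<\log K$, the optimal Bayesian sample complexity is $(1+o(1))\,\mathbb E[T_h]\log(1/\delta)$. Here $T_h$ is the classical characteristic time, restricted to allocations whose *action entropy, given the state, is at least $h$*. The lower bound allows randomization and real-valued observations, and a deterministic learner attains it. For $h>\log K$, the sample complexity is at least $\exp\big((\log(1/\delta))^{1-(\log K)/h-o(1)}\big)$. For finite $h$, this exponent is attained in two-environment bandits with an informative atomless arm.

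## 1 Introduction

In pure exploration, an agent chooses queries until it can name the correct hypothesis with probability $1-\delta$. When the hypotheses are separated, the optimal number of queries is asymptotically $L=\log(1/\delta)$ times a characteristic time. This time is obtained by optimizing the frequencies of the queries (Chernoff, 1959; Garivier & Kaufmann, 2016; Al Marjani et al., 2021).

Russo et al. (2025) learn such strategies with a Transformer, ICPE, that maps the interaction history to the next decision. Their optimality theorems concern policies that read the whole history. Their implementation caps the episode at the context length $N$, which forces $N=\Omega(L)$. They list this cap as a limitation and ask whether it can be extended or removed.

The simplest way to remove it is to discard the oldest transition whenever a new one arrives. The agent must then keep track of evidence that it can no longer see. It is known that an agent can record information in its own actions (Smith & Pyke, 1965; Geiger et al., 2021). In pure exploration, however, those actions are also the experiments. An agent that always makes the single most informative query records nothing.

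We compute the exact first-order cost of this conflict, for the separated, noisy, finite-state families of Assumption 1.

- A context of length $(\log L)/h$, with $h<\log K$, adds one constraint to the classical allocation problem: the actions must have conditional entropy at least $h$ (Theorem 3.1).
- For $h>\log K$, the sample complexity jumps from linear to at least stretched exponential in $L$ (Theorem 3.2).
- The shortest context with no first-order loss is therefore set by the entropy of the optimal allocation (Corollary 3.3). Any $N\gg\log\log(1/\delta)$ suffices.

The main difficulty is the lower bound. A window of Gaussian observations has uncountably many values and never repeats, so counting memory states gives nothing. We prove a change-of-measure inequality in which the information collected in any sufficiently small set of windows can be discarded (Lemma A.1).

## 2 Problem Setting

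**Environments and hypotheses.** Let $\mathcal S$ be a finite state set and $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. Observations lie in a standard Borel space $\mathcal X$, and a measurable map $\sigma:\mathcal X\to\mathcal S$ extracts the state. An environment $\omega\in\Omega$ is drawn from a prior $\mathcal P$. From a fixed initial state $s_1$, it evolves by
$$x_{t+1}\sim P_\omega(\cdot|s_t,a_t),\qquad s_{t+1}=\sigma(x_{t+1}).$$
Bandits are the case $|\mathcal S|=1$. We write $p_\omega(s'|s,a)$ for the state transition probabilities, and $z_t=(s_t,a_t,x_{t+1})\in\mathcal Z$ for a transition.

The correct hypothesis is $H^\star(\omega)$, in a finite set $\mathcal H$. Let
$$\mathrm{Alt}(\omega)=\{\nu:H^\star(\nu)\ne H^\star(\omega)\},\qquad \mathrm{KL}_{\omega,\nu}(s,a)=\mathrm{KL}\big(P_\omega(\cdot|s,a),P_\nu(\cdot|s,a)\big).$$

**Assumption 1.**

1. *(Separation.)* $\Omega$ is a compact metric space and $\mathcal P$ has full support. The map $H^\star$ is locally constant but not constant. For $\nu\in\mathrm{Alt}(\omega)$, the array $\mathrm{KL}_{\omega,\nu}$ is not identically zero.
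2. *(Noise.)* $\mathrm{KL}_{\omega,\nu}$ is continuous in $(\omega,\nu)$. For each $(s,a)$, the laws $P_\omega(\cdot|s,a)$ are mutually absolutely continuous, and $\int(dP_\omega/dP_\nu)^2dP_\nu\le e^\kappa$ for a constant $\kappa\ge1$.
3. *(Communication.)* Every state can be reached from every state.

By Jensen's inequality, $\mathrm{KL}_{\omega,\nu}\le\kappa$. The assumption covers Gaussian bandits with bounded means and a minimum gap. It also covers the noisy single-magic-action bandits of Russo et al. (2025).

**Learners.** A *window-$N$ learner* is a probability kernel from $\bigcup_{n\le N}\mathcal Z^n$ to the disjoint union $\mathcal A\sqcup\mathcal H$. After $t$ queries, it is applied to the last $\min(t,N)$ transitions. An output in $\mathcal A$ is the next query. An output $\hat H\in\mathcal H$ ends the episode. The same kernel is used in every round, and $N=\infty$ gives unrestricted learners.

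Let $\tau$ be the number of queries. Counting failure to stop as an error, and averaging over the prior, define
$$\mathrm{OPT}(\delta,N)=\inf\big\{\mathbb E[\tau]:\ \text{window-}N\text{ learners with }\mathbb P(\hat H=H^\star)\ge1-\delta\big\}.$$
For $N=\infty$, this is the fixed-confidence objective of ICPE. Our question is the following.

> *How does $\mathrm{OPT}(\delta,N)$ depend on $N$, and how small can $N$ be before it exceeds $\mathrm{OPT}(\delta,\infty)$ to first order?*

Logarithms are natural. The family and the prior stay fixed as $\delta\to0$.

## 3 Pure Exploration with a Sliding Context

### 3.1 Theoretical Results

For a nonnegative array $w$ on $\mathcal S\times\mathcal A$, let $w(s)=\sum_aw(s,a)$ and
$$\mathrm{Ent}(w)=\sum_{s,a}w(s,a)\log\frac{w(s)}{w(s,a)},\qquad D(\omega,w)=\min_{\nu\in\mathrm{Alt}(\omega)}\langle w,\mathrm{KL}_{\omega,\nu}\rangle .$$
Both are concave and positively homogeneous in $w$. Let $\mathcal F(\omega)$ be the set of probability arrays that satisfy the flow equations
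$$w(s')=\sum_{s,a}w(s,a)\,p_\omega(s'|s,a)\qquad\text{for all }s'.$$
For $0\le h\le\log K$, define the *entropy-constrained characteristic time* by
$$T_h(\omega)^{-1}=\max\big\{D(\omega,w):\ w\in\mathcal F(\omega),\ \mathrm{Ent}(w)\ge h\big\}.\tag{1}$$
The classical characteristic time is $T_0$.

**Theorem 3.1 (Exact trade-off).** *Under Assumption 1, let $N=N(\delta)$ satisfy $(\log L)/N\to h\in[0,\log K)$. Then*
$$\lim_{\delta\to0}\frac{\mathrm{OPT}(\delta,N)}{L}=\int T_h(\omega)\,\mathcal P(d\omega).$$
*Moreover, there are deterministic window-$N$ learners with error at most $\delta$ in every environment and $\mathbb E_\omega[\tau]\le(T_h(\omega)+o(1))L$, uniformly in $\omega$. Any window-$N$ learners with error at most $\delta$ in every environment satisfy $\liminf\mathbb E_\omega[\tau]/L\ge T_h(\omega)$ for every $\omega$.*

Only the entropy of the agent's own choices appears in (1). The states and observations also fill the window, but their entropy does not help to meet the constraint.

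When $h>\log K$, no allocation meets the constraint. The next result describes this regime.

**Theorem 3.2 (Shorter windows).** *Under Assumption 1, let $p_0=\min_\omega\mathcal P(\mathrm{Alt}(\omega))>0$. For all finite $N\ge1$ and all $\delta\le1/4$,*
$$1+\frac{\mathrm{OPT}(\delta,N)}{N}\ \ge\ \frac1{12}\exp\left(\frac{L+\log(p_0/2)}{32\,\kappa\,|\mathcal S|\,N K^N}\right).\tag{2}$$
*In particular, if $(\log L)/N\to h\in(\log K,\infty]$, then*
$$\liminf_{\delta\to0}\frac{\log\log\mathrm{OPT}(\delta,N)}{\log L}\ \ge\ 1-\frac{\log K}{h}.\tag{3}$$
*Suppose also that $h<\infty$, $|\mathcal S|=1$, $|\Omega|=2$, and some arm has distinct atomless laws in the two environments. Then the limit in (3) exists and equality holds.*

Let $h^\star(\omega)$ be the largest value of $\mathrm{Ent}(w)$ among the maximizers that define $T_0(\omega)$. Let $h^\star$ be its essential infimum under $\mathcal P$.

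**Corollary 3.3 (Shortest lossless context).** *Under Assumption 1, let $(\log L)/N\to h\in[0,\infty]$. If $h\le h^\star$ and $h<\log K$, then $\mathrm{OPT}(\delta,N)/\mathrm{OPT}(\delta,\infty)\to1$. If $h>h^\star$, the limit inferior of this ratio exceeds $1$.*

*Proof.* We have $T_h(\omega)\ge T_0(\omega)$, with equality exactly when $h\le h^\star(\omega)$. Apply Theorem 3.1 if $h<\log K$, and Theorem 3.2 if $h>\log K$. If $h=\log K>h^\star$, compare with a longer window whose limiting ratio lies in $(h^\star,\log K)$. ∎

For $h^\star>0$, the critical context length is thus $\log\log(1/\delta)/h^\star$. The lower bounds are proved in Appendix A.2, and the upper bounds in Appendices A.3–A.5.

### 3.2 The Algorithm

The learner tests finitely many candidate environments, each under a nearly optimal allocation for (1). It writes two things into its actions.

The first is a *register* with polynomially many values in $N$, which occupies a vanishing fraction of the actions. The second is a *counter* with about $L$ values, which occupies almost the whole window. The counter is encoded in the order of the queries, so that their frequencies can still follow the desired allocation.

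One rewriting of the counter is a *sweep*, and $N$ sweeps form a *stage*.

**Algorithm 1** (parameters in Appendix A.4). Visit the candidates $\omega_1,\dots,\omega_M$ cyclically, in increasing order of $T_h$. For candidate $k$:

1. Reset the counter.
2. Run a stage under the allocation of $\omega_k$. Increment the counter after each sweep, and keep a table of quantized transitions in the register.
3. Compare the table with its prediction under $\omega_k$. Use a strict tolerance in the first stage and a looser one afterwards. If the comparison fails, move to the next candidate.
4. If $G_k$ stages have passed, announce $H^\star(\omega_k)$. Otherwise return to step 2.

## 4 Examples

Write $h_{\rm b}$ for the binary entropy function.

**Magic action.** Consider the three-armed Gaussian magic-action model of Russo et al. (2025), with the two mean vectors
$$(\phi(2),\ \mu+\Delta,\ \mu)\qquad\text{and}\qquad(\phi(3),\ \mu,\ \mu+\Delta).$$
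Arm 1 has variance $\sigma_1^2$, and its mean encodes the best arm. The other arms have variance $\sigma_2^2$. The divergences are $k_1=(\phi(2)-\phi(3))^2/(2\sigma_1^2)$ for arm 1 and $k_2=\Delta^2/(2\sigma_2^2)$ for the others.

If $k_1>k_2$, the optimal unrestricted allocation uses only the magic arm. Formula (1) gives
$$T_h^{-1}=k_1-p_h(k_1-k_2),\qquad h_{\rm b}(p_h)+p_h\log2=h,\quad p_h\in[0,2/3].$$
At $N\sim\log_2L$, the optimal allocation gives about $23\%$ of the queries to the less informative arms. Every window of length $O(\log L)$ loses at least a constant factor, and every window with $N/\log L\to\infty$ loses nothing to first order.

The less informative arms are indispensable here. A learner that uses only the magic arm and stops in expected time $O(L)$ needs $N=\Omega(L)$, by Lemma A.3 with $K=1$. Spending a vanishing fraction of the queries on other arms therefore shortens the required context almost exponentially.

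**One elevated arm.** Take $K\ge3$ unit-variance Gaussian arms, one with mean $\Delta$ and the rest with mean zero. If arm 1 is best, then $D(\omega,w)=\frac{\Delta^2}{2}(w_1+\min_{a\ne1}w_a)$. Averaging over the other arms gives
$$T_h^{-1}=\frac{\Delta^2}{2}\Big(1-\frac{K-2}{K-1}\,p_h\Big),\qquad h_{\rm b}(p_h)+p_h\log(K-1)=h,$$
with $p_h\in[0,1-1/K]$. As $h$ increases to $\log K$, the price $T_h/T_0$ rises from $1$ to $K/2$. Beyond $\log K$, the sample complexity is superpolynomial in $L$.

## 5 Discussion and Conclusions

**Pure exploration.** The case $h=0$ of Theorem 3.1 is classical in substance. The max–min formula goes back to Chernoff (1959), and was developed for bandits by Garivier & Kaufmann (2016). Al Marjani et al. (2021) introduced the flow constraints for best-policy identification. Degenne & Serré (2026) give a recent general treatment of optimal identification rates. Lemma A.1 refines, for window learners, the change-of-measure inequality of Kaufmann et al. (2016).

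**Finite memory.** Bandit rules that see only the last $N$ rounds were introduced by Robbins (1956) and developed by Smith & Pyke (1965). Hellman & Cover (1970) treat tests with finitely many memory states; see Berg et al. (2024) for a survey. The random walk driven by rare events in Appendix A.5 follows their approach.

The closest statistical result we know is that of Geiger et al. (2021). For two Bernoulli hypotheses, and using a conjecture on binary necklaces, they obtain a stationary error exponentially small in $2^N$. This already suggests the scale $\log\log(1/\delta)$. Their result is a limit in which transition probabilities vanish, and it does not give a sample complexity or a trade-off with $N$.

**Entropy and recall.** Entropy constraints also arise in repeated games with bounded recall (Neyman & Okada, 1999). In particular, Peretz (2012) uses entropy and de Bruijn sequences to relate the value of a game to its duration and the players' recall. The principle that entropy limits the length of a clock written in actions comes from that literature. Coding messages into the actions of a Markov decision process is studied by Sokota et al. (2022).

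To our knowledge, the identification of (1) as the sample complexity is new, as are the lower bounds for randomized learners with general observations. They show that the context cap of ICPE can be removed at no first-order cost, and they give the context length at which this stops being true.

**Limitations.** The results concern what a window policy can achieve. We make no claim that training finds our policy, or that the asymptotics are accurate at moderate $\delta$. We do not determine the sample complexity at $h=\log K$.

The absolute time is an additional memory resource (Cover, 1969), and our lower bounds do not cover learners that receive it. Assumption 1 excludes noiseless environments. It also excludes priors with mass near a decision boundary, for which even the unrestricted rate can differ (Jang et al., 2024; Russo & Pacchiano, 2026).

# Appendix

## A Theoretical Results

### A.1 Preliminaries

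By Pinsker's inequality, $P_\omega(\cdot|s,a)$ is continuous in $\omega$ in total variation. The set $\mathrm{Alt}(\omega)$ is open, compact and locally constant in $\omega$. Hence $D$ is jointly continuous.

Let $u_\omega\in\mathcal F(\omega)$ be the stationary allocation of the uniform policy. It has full support, depends continuously on $\omega$, and has $\mathrm{Ent}(u_\omega)=\log K$. Therefore
$$1/\kappa\le T_h(\omega)\le\max_{\omega'}D(\omega',u_{\omega'})^{-1}<\infty .$$

The constraints in (1) are closed in $(\omega,h,w)$. Taking convergent subsequences of maximizers shows that $T_h(\omega)$ is lower semicontinuous in $(\omega,h)$. It is nondecreasing in $h$, so it is also left-continuous in $h$.

### A.2 Lower bounds

Fix a finite $N$, a window-$N$ learner, two environments $\omega,\nu$ and a hypothesis $H$. Suppose that, for some $\lambda>0$,
$$\mathbb E_\omega[\tau]<\infty,\qquad\mathbb P_\nu(\hat H=H)\le e^{-\lambda}.\tag{4}$$
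The two lemmas of this subsection also hold for $K=1$.

**Blocks.** Divide the decisions into consecutive blocks of $N$. If block $j$ consists of $N$ queries, let $Y_j\in\mathcal Z^N$ list its transitions. If the learner stops during the block, let $Y_j=\top$ when it announces $H$, and $Y_j=\bot$ otherwise. Put $Y_0=\varnothing$.

The last block has index $J=\lfloor\tau/N\rfloor+1$. Let $n_j(s,a)$ count the queries in block $j$. Since $Y_{j-1}$ is the window at the start of block $j$, the sequence $(Y_j)$ is a time-homogeneous Markov chain in each environment.

**A reference measure.** For $s\in\mathcal S$ and $\mathbf a\in\mathcal A^N$, consider the law of the block obtained by playing the fixed sequence $\mathbf a$ from $s$ in $\omega$. Let $m$ be the sum of these laws, so that $m(\mathcal Z^N)=|\mathcal S|K^N$. The learner's action probabilities are at most one. Thus, for every nonterminal $y$ and measurable $B\subset\mathcal Z^N$,
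$$\mathbb P_\omega(Y_j\in B\mid Y_{j-1}=y)\le m(B).\tag{5}$$

**A potential.** Let $\varphi(y)$ be the probability that the chain started at $y$ reaches $\top$ under $\nu$. Define
$$V(y)=-\log\big(e^{-\lambda}+(1-e^{-\lambda})\varphi(y)\big),\qquad Z_j=V(Y_{j-1})-V(Y_j).$$
Then $0\le V\le\lambda$, with $V(\top)=0$, $V(\bot)=\lambda$ and $V(\varnothing)\ge\lambda-\log2$. For every nonterminal $y$,
$$\mathbb E_\nu[e^{Z_j}\mid Y_{j-1}=y]=1,\qquad\mathbb E_\omega[e^{Z_j/2}\mid Y_{j-1}=y]\le e^{\kappa N/2}.\tag{6}$$
The identity holds because $\varphi$ is harmonic under $\nu$. The inequality follows from it by Cauchy–Schwarz, since the likelihood ratio of the transcript of one block has second moment at most $e^{\kappa N}$ under $\nu$.

**Lemma A.1 (Small sets of windows can be discarded).** *Under (4), every measurable $W\subset\mathcal Z^N$ satisfies*
$$\lambda\,\mathbb P_\omega(\hat H=H)\le\mathbb E_\omega\sum_{1\le j<J}\mathbf 1_{\{Y_j\notin W\}}\langle n_j,\mathrm{KL}_{\omega,\nu}\rangle+C\Big(N^3m(W)+N+\frac{\mathbb E_\omega[\tau]}N\Big),$$
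*where $C$ depends only on $\kappa$.*

*Proof.* Throughout, $C$ denotes constants that depend only on $\kappa$.

**Step 1: one block.** Fix a nonterminal $y$ and put $v=V(y)$. Write $\mathbb E,\mathbb P$ for conditioning on $Y_{j-1}=y$ under $\omega$. Let
$$Z=Z_j,\qquad I=\langle n_j,\mathrm{KL}_{\omega,\nu}\rangle\in[0,\kappa N],\qquad r=2\kappa N.$$
Define the truncations $Z'=\max(Z,-\kappa N)$ and $\bar Z=\max(Z,-r)$.

By the chain rule, the divergence between the two laws of the block's transcript is $\mathbb EI$. Since $e^{Z'}\le e^Z+1$, the Donsker–Varadhan inequality and (6) give $\mathbb EZ'\le\mathbb EI+\log2$.

We also have $\bar Z\le Z'-I\mathbf 1_{\{Z<-r\}}$. By (6), $\mathbb P(Z>z)\le e^{(\kappa N-z)/2}$, so $\mathbb E[I\mathbf 1_{\{Z>r\}}]\le\kappa Ne^{-\kappa N/2}\le1$. Consequently
$$\mathbb E\bar Z\le\mathbb E\big[I\mathbf 1_{\{|Z|\le r\}}\big]+2,\qquad\mathbb E\bar Z^2\le CN^2.\tag{7}$$
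The second bound follows by integrating the same tail estimate.

**Step 2: crowded levels.** Define the set of crowded levels by
$$F=\Big\{v\in\mathbb R:\ m\big(\{y'\in W:|V(y')-v|\le r\}\big)>1/N\Big\}.$$
If $v\notin F$, then (5) gives $\mathbb P(Y_j\in W,\,|Z|\le r)\le1/N$. In that case (7) yields
$$\mathbb E\bar Z\le\mathbb E\big[I\mathbf 1_{\{Y_j\notin W\}}\big]+\kappa+2.\tag{8}$$

Points of $F$ at mutual distance greater than $2r$ correspond to disjoint subsets of $W$. A maximal collection of such points therefore has at most $Nm(W)$ elements. Every point of $F$ is within $2r$ of one of them. Hence the $N^2$-neighborhood of $F$ has Lebesgue measure at most $CN^3m(W)$.

**Step 3: flattening the potential.** Let
$$f(v)=\min\{1,\ \mathrm{dist}(v,F)/N^2\},\qquad g(v)=\int_0^vf,$$
with $f=1$ if $F$ is empty. The function $g$ is nondecreasing, and $f$ is $N^{-2}$-Lipschitz. Since $\bar Z\ge Z$,
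$$g(v)-g(V(Y_j))\le g(v)-g(v-\bar Z)\le f(v)\bar Z+\frac{\bar Z^2}{2N^2}.$$
On $F$ we have $f=0$. Off $F$ we use (8) and $0\le f\le1$. In both cases,
$$\mathbb E\big[g(v)-g(V(Y_j))\big]\le\mathbb E\big[I\mathbf 1_{\{Y_j\notin W\}}\big]+C .$$

Sum this inequality over $j\le J$. This is legitimate because the increments are bounded and $\mathbb E_\omega J<\infty$. The left side telescopes, and
$$g(V(Y_0))\ge\lambda-\log2-CN^3m(W),\qquad g(V(Y_J))\le\lambda\mathbf 1_{\{Y_J=\bot\}}.$$
On the right side, block $J$ contributes at most $\kappa N$, and $\mathbb E_\omega J\le1+\mathbb E_\omega[\tau]/N$. ∎

We now discard the windows of low action entropy.

**Proposition A.2.** *Let $\delta\to0$ along a sequence, with $(\log L)/N\to h\in[0,\log K)$. Consider window-$N$ learners whose prior-averaged error is at most $\delta$. If their error at $\omega$ tends to zero, then $\liminf\mathbb E_\omega[\tau]/L\ge T_h(\omega)$.*

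*Proof.* We may pass to a subsequence along which $\mathbb E_\omega[\tau]/L\to t<\infty$. Take $H=H^\star(\omega)$. Suppose first that $h>0$, and fix $h'\in(0,h)$.

**Step 1: the discarded set.** Let $W$ consist of the blocks whose count array $n$ satisfies $\mathrm{Ent}(n)<Nh'$.

Fix a count array $n$. Run the stationary policy $\pi(a|s)=n(s,a)/n(s)$, defined arbitrarily where $n(s)=0$, and sum the resulting block laws over the initial states. This measure has total mass $|\mathcal S|$. On blocks with count array $n$, its density with respect to $m$ is $e^{-\mathrm{Ent}(n)}$. Those blocks therefore have $m$-measure at most $|\mathcal S|e^{\mathrm{Ent}(n)}$. Summing over $n$ gives
$$N^3m(W)\le N^3|\mathcal S|(N+1)^{|\mathcal S|K}e^{Nh'}=L^{h'/h+o(1)}=o(L).$$

**Step 2: the retained queries.** Along a further subsequence,
$$\frac1L\,\mathbb E_\omega\sum_{1\le j<J}\mathbf 1_{\{Y_j\notin W\}}\,n_j\ \longrightarrow\ c,$$
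where the array $c$ has total mass $|c|\le t$. Concavity, homogeneity and continuity give $\mathrm{Ent}(c)\ge h'|c|$.

Within a block, the numbers of arrivals at and departures from a state $s'$ differ by at most one. Hence
$$n_j(s')-\sum_{s,a}n_j(s,a)p_\omega(s'|s,a)$$
is within one of a sum of at most $N$ martingale differences in $[-1,1]$. Its conditional expected absolute value is at most $1+\sqrt N$. Since $(1+\sqrt N)\,\mathbb E_\omega J/L\to0$, the array $c$ satisfies the flow equations.

**Step 3: alternatives.** Fix $\nu\in\mathrm{Alt}(\omega)$ and an open ball $B\subset\mathrm{Alt}(\omega)$ around it. For each $\delta$, some environment in $B$ has error at most $\delta/\mathcal P(B)$. Apply Lemma A.1 to that environment, with $\lambda=L+\log\mathcal P(B)$. Dividing by $L$ and taking the limit gives
$$1\le\sum_{s,a}c(s,a)\sup_{\nu'\in B}\mathrm{KL}_{\omega,\nu'}(s,a).$$
Shrink $B$ and then minimize over $\nu$, to obtain $D(\omega,c)\ge1$.

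The array $c/|c|$ is feasible in (1) at level $h'$. Hence $t\ge|c|\ge T_{h'}(\omega)$. Now let $h'\uparrow h$.

**The case $h=0$.** Let $c$ be a subsequential limit of the expected counts of all queries, divided by $L$. By optional stopping, these expected counts satisfy the flow equations up to an error of one. Step 3 then applies with the classical inequality
$$\lambda\,\mathbb P_\omega(\hat H=H)\le\mathbb E_\omega\sum_{i\le\tau}\mathrm{KL}_{\omega,\nu}(s_i,a_i)+\log2$$
in place of Lemma A.1. This inequality follows from the chain rule and data processing, and it also holds for $N=\infty$. ∎

*Proof of the lower bounds in Theorem 3.1.* The statement about learners that are correct in every environment is immediate from Proposition A.2.

For the Bayesian statement, choose nearly optimal learners along a sequence $\delta_i$ that attains $\liminf\mathrm{OPT}/L$ and has $\sum_i\delta_i<\infty$. Their errors at $\omega$ are summable for $\mathcal P$-almost every $\omega$. Apply Proposition A.2 and Fatou's lemma. ∎

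For shorter windows, the potential must cross a long interval that it rarely occupies.

**Lemma A.3.** *Under (4), if $\mathbb P_\omega(\hat H=H)\ge1/2$, then*
$$1+\frac{\mathbb E_\omega[\tau]}N\ge\frac16\exp\left(\frac{\lambda-\log2}{32\,\kappa\,|\mathcal S|\,NK^N}\right).$$

*Proof.* We may assume $\lambda>\log2$. Place $8|\mathcal S|K^N$ disjoint open intervals of length $R=(\lambda-\log2)/(8|\mathcal S|K^N)$ in $(0,\lambda-\log2)$. One of them, $U=(v,v+R)$, has $m(V\in U)\le1/8$. The terminal values of $V$ lie outside $U$. By (5), the event $V(Y_j)\in U$ therefore has conditional probability at most $1/8$.

Put $\theta=1/(4\kappa N)$. By (6) and Jensen's inequality, $\mathbb E_\omega[e^{2\theta Z_j}\mid Y_{j-1}]\le e^{1/2}<2$. Cauchy–Schwarz gives
$$\mathbb E_\omega[e^{\theta Z_j}\mid Y_{j-1}]\le\sqrt2,\qquad\mathbb E_\omega\big[e^{\theta Z_j}\mathbf 1_{\{V(Y_j)\in U\}}\mid Y_{j-1}\big]\le\tfrac12.\tag{9}$$

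Suppose that $Y_J=\top$. Let $i<J$ be the last index with $V(Y_i)\ge v+R$, and let $i+k$ be the first later index with $V(Y_{i+k})\le v$. The intermediate values lie in $U$, and $Z_{i+1}+\dots+Z_{i+k}\ge R$.

For fixed $i$ and $k$, Markov's inequality and (9) bound the probability of such a crossing by
$$\mathbb P_\omega(i<J)\,e^{-\theta R}\,2^{-(k-1)}\sqrt2 .$$
Summing over $i\ge0$ and $k\ge1$ gives $1/2\le3e^{-\theta R}\,\mathbb E_\omega J$. ∎

*Proof of (2) and (3).* Consider a learner with averaged error at most $\delta\le1/4$. On a set of prior mass at least $1/2$, its error is at most $1/2$. For every $\omega$ in this set, some $\nu\in\mathrm{Alt}(\omega)$ has error at most $\delta/p_0$.

Apply Lemma A.3 with $\lambda=L+\log p_0$ and integrate over this set. The bound is trivial if $\lambda\le0$ or $\mathbb E_\omega[\tau]=\infty$. This proves (2). Since $NK^N=L^{(\log K)/h+o(1)}$, (3) follows. ∎

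### A.3 Storing a counter in the actions

Fix a rate $\rho\in(0,\log K)$. Put $\ell=\lfloor\sqrt N\rfloor$ and $q=\lceil e^{\rho\ell}\rceil$. All statements below are for sufficiently large $N$.

**Codes.** Let $w$ be a fixed probability array with full support and $\mathrm{Ent}(w)>\rho$. Suppose that its policy $\pi(a|s)=w(s,a)/w(s)$ is rational. Choose a common denominator $r$ and a number $\zeta\in(0,1)$ with
$$(1-\zeta)\big(\mathrm{Ent}(w)-K\log(r+1)/r\big)>\rho .$$

An *$s$-word* is a string in $\mathcal A^r$ with letter frequencies $\pi(\cdot|s)$. By the usual bound on type classes, there are at least
$$(r+1)^{-K}\exp\Big(-r\sum_a\pi(a|s)\log\pi(a|s)\Big)$$
such words. An *$s$-tape* is an infinite concatenation of $s$-words.

Let $\ell_s=\lfloor(1-\zeta)\ell w(s)/r\rfloor$. By the choice of $r$ and $\zeta$, there are at least $q$ ways to choose the first $\ell_s$ words for all states $s$. Assign to each digit in $\{0,\dots,q-1\}$ one tape per state, so that different digits differ in these prefixes.

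A *coded payload* for a digit consists of $\ell$ queries. At the $i$-th query made from state $s$ in the payload, it plays the $i$-th letter of the digit's $s$-tape. The payload is *legible* if it makes at least $r\ell_s$ queries from every $s$. Legibility can be checked from the transitions, and a legible payload determines its digit.

A *raw payload* uses the same construction with all states merged into one and with $\pi$ uniform. This is possible because $\rho<\log K$. A raw payload is always legible.

**Machines.** A *machine* has a fixed finite list of codes, a register with at most $N^{O(1)}$ values, and a counter $c$. The register determines which code is in use. The machine's queries are grouped into *frames*, each consisting of a header and a payload.

Every word contains a letter other than $1$. Runs of action $1$ in payloads therefore have bounded length. Let the constant $R_0\ge2$ exceed this bound.

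A header begins with the marker $2\,1^{R_0}\,2$. It then spells the following data at fixed length, writing bits as $12$ and $22$:

- the register;
- the index of the digit being written;
- whether the payload is coded or raw;
- the most recent counter operation $e\in\{\mathrm{reset},-1,0,+1\}$.

All frames have the same length $b=\ell+O(\log N)$, and $1^{R_0}$ occurs only in markers. Put $d=\lfloor N/b\rfloor-3$. The counter takes values modulo
$$q^d=e^{(\rho+o(1))N}.$$

A *sweep* writes the $d$ base-$q$ digits of $c$, least significant first, one per frame. It uses coded payloads until one is illegible. In that event, it writes that digit again, and all remaining digits, with raw payloads. A sweep thus has $d$ or $d+1$ frames.

After each sweep, the machine either stops with an answer, or chooses a new register value and a counter operation. This choice is a measurable function of the register, the counter and the last $d+2$ frames (or all frames, if there are fewer). A reset sets $c=0$, and the machine starts with a reset.

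**Lemma A.4.** *Every such machine is implemented by a deterministic window-$N$ learner.*

*Proof.* If the window has fewer than $N$ entries, it is the whole history. Otherwise, a marker locates the frame boundaries. The window then contains the current partial frame, possibly empty, and the last $d+2$ complete frames.

The header of the last complete frame gives the register and the operation $e$ of its sweep. We recover the counter $c$ of that sweep. If $e=\mathrm{reset}$, then $c=0$.

Otherwise, suppose that the complete frames of this sweep contain $i\in\{0,\dots,d\}$ legible digits. The last $d$ legible complete frames contain digits $1,\dots,i$ of $c$ and digits $i+1,\dots,d$ of $c-e$. They are among the last $d+2$ complete frames, because each sweep has at most one illegible frame. Each can be decoded using its own header. The low digits of $c$ determine those of $c-e$. We thus know all digits of $c-e$, and hence $c$.

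If $i<d$, this determines the header and tapes of the current frame. If $i=d$, apply the machine's update to the last $d+2$ complete frames. Finally, the partial frame gives the positions on the tapes, and the last observation gives the current state. These determine the next decision. ∎

### A.4 Upper bound in Theorem 3.1

Fix $\eta\in(0,1)$ and choose
$$h<h_1<\rho<h+\eta(\log K-h).$$
A learner may ignore the older part of its window. We can therefore replace $N$ by $\lceil(\log L)/h_1\rceil$, which is eventually smaller. The counter then has $L^{\rho/h_1+o(1)}\gg L$ values. Constants below may depend on $\eta$.

**Step 1: an allocation for each candidate.** Fix $\omega$ and let $\gamma=(1-\eta)/T_h(\omega)$. Let $w^\star$ be a maximizer in (1). By concavity, $w=(1-\eta)w^\star+\eta u_\omega$ satisfies
$$\mathrm{Ent}(w)>\rho,\qquad D(\omega,w)>\gamma .$$
This allocation has full support. It is therefore the unique stationary allocation of its policy $\pi$, and it depends continuously on $\pi$. Perturb $\pi$ to be rational while keeping both strict inequalities. We use the code of the resulting allocation $w$.

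**Step 2: quantization.** There is a finite partition of $\mathcal X$, refining the fibers of $\sigma$, whose quantized divergences $\overline{\mathrm{KL}}$ satisfy
$$\min_{\nu\in\mathrm{Alt}(\omega)}\langle w,\overline{\mathrm{KL}}_{\omega,\nu}\rangle>\gamma .$$
Indeed, divergence is the supremum of its finite quantizations, so some partition works for each fixed $\nu$. For each $(s,a)$, the probability of a cell is continuous in $\nu$ and vanishes either for all $\nu$ or for none. The same partition therefore works near $\nu$. Take a finite subcover of $\mathrm{Alt}(\omega)$ and a common refinement.

For cells $E$ of this partition, define
$$Q(s,a,E)=w(s,a)P_\omega(E|s,a),\qquad\psi_\nu(s,a,E)=\log\frac{P_\omega(E|s,a)}{P_\nu(E|s,a)},$$
with $\psi_\nu=0$ on null cells. The arrays $\psi_\nu$ are uniformly bounded. Hence there is $\varepsilon>0$ such that
$$\|\hat Q-Q\|_\infty\le\varepsilon\quad\Longrightarrow\quad\langle\hat Q,\psi_\nu\rangle\ge\gamma\ \text{ for all }\nu\in\mathrm{Alt}(\omega).\tag{10}$$
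Also put $\xi(\nu)=\max_{s,a,E}|P_\nu(E|s,a)-P_\omega(E|s,a)|$.

**Step 3: one stage.** Run $N$ sweeps with this code. Let $\hat Q$ be the empirical distribution of state, action and cell over all their queries.

**Lemma A.5.** *There are constants $A\ge1$ and $\varepsilon_0>0$, depending on the candidate, with the following property. In any environment $\nu$, conditionally on the past, with probability at least $1-\exp(-N^{9/8}/4)$:*

*(a) $\xi(\nu)\le A\|\hat Q-Q\|_\infty+o(1)$;*

*(b) if $\xi(\nu)\le\varepsilon_0$, then $\|\hat Q-Q\|_\infty\le A\xi(\nu)+o(1)$.*

*The $o(1)$ terms are uniform in $\nu$ and in the past.*

*Proof.* Call a payload *regular* if its counts satisfy
$$|n(s,a,E)-n(s,a)P_\nu(E|s,a)|\le\ell^{3/4}\qquad\text{for all }s,a,E.$$
Call a sweep regular if all its payloads are regular. By Azuma's inequality and a union bound, a sweep is irregular with conditional probability at most
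$$O(N)\,e^{-\sqrt\ell/2}\le e^{-N^{1/4}/3}.$$
The probability of at least $N^{7/8}$ irregular sweeps is thus at most $2^Ne^{-N^{9/8}/3}\le e^{-N^{9/8}/4}$.

Outside this event, all but an $o(1)$ fraction of the queries lie in payloads of regular sweeps. Hence $\hat Q(s,a,E)=\hat Q(s,a)P_\nu(E|s,a)+o(1)$. Since $w$ has full support, comparing with $Q$ gives (a).

For (b), consider a regular coded payload with empirical state frequencies $v$. The tapes ensure that $n(s,a)=n(s)\pi(a|s)+O(1)$. Therefore
$$n(s,a,E)/\ell=v(s)\,\pi(a|s)\,P_\omega(E|s,a)+O(\xi(\nu))+o(1).$$
Let $p_\omega^\pi$ be the transition matrix of $\pi$ in $\omega$. Arrivals and departures at a state differ by at most one, so
$$\|v-vp_\omega^\pi\|_\infty=O(\xi(\nu))+o(1).$$

The matrix $p_\omega^\pi$ is irreducible, so the map $x\mapsto x-xp_\omega^\pi$ is injective on vectors of sum zero. It follows that $v(s)=w(s)+O(\xi(\nu))+o(1)$. The payload's empirical distribution is thus within $O(\xi(\nu))+o(1)$ of $Q$.

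If $\varepsilon_0$ is small enough, we also have $v(s)\ge(1-\zeta)w(s)$ for all $s$, so the payload is legible. A regular sweep therefore never switches to raw payloads. Averaging over the stage proves (b). ∎

**Step 4: the parameters.** Decrease $\varepsilon$ so that $\varepsilon\le\varepsilon_0$. By lower semicontinuity,
$$U_\omega=\big\{\nu:\ \xi(\nu)<\varepsilon/(8A^3),\ \ T_h(\nu)>T_h(\omega)-\eta\big\}$$
is an open neighborhood of $\omega$. Choose a finite subcover of $\Omega$, with centers $\omega_1,\dots,\omega_M$ in nondecreasing order of $T_h$. Index the objects constructed above by $k$.

Run Algorithm 1 with these candidates. The first stage of an attempt passes if $\|\hat Q-Q_k\|_\infty\le\varepsilon_k/(4A_k^2)$. Later stages pass if $\|\hat Q-Q_k\|_\infty\le\varepsilon_k$. The required number of stages is
$$G_k=\left\lceil\frac{L+\log(2M)}{\gamma_k\,Ndb}\right\rceil .$$

The register holds $k$ and a table of fixed size with entries at most $N^2$. The counter never exceeds $N\max_kG_k=O(L)$, so it does not wrap around. By Lemma A.4, this is a deterministic window-$N$ learner.

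**Step 5: sample complexity.** Let $\nu$ be the true environment, and choose $k(\nu)$ with $\nu\in U_{\omega_{k(\nu)}}$. One cycle through the candidates uses $O(L)$ queries and stages. Conditionally on the past, all its stages satisfy (a) and (b), except with probability
$$\beta=O(L)\exp(-N^{9/8}/4)=o(1).$$

Suppose that they all do. A candidate that passes its first stage has $\xi_k(\nu)\le\varepsilon_k/(2A_k)$ by (a). It then passes every later stage by (b). Moreover, candidate $k(\nu)$ passes its first stage if it is reached, again by (b).

The learner therefore stops at some $k\le k(\nu)$. The number of queries in the cycle is at most
$$MN^2+G_kN(d+1)b=\frac{(1+o(1))L}{\gamma_k}\le\Big(\frac{T_h(\nu)+\eta}{1-\eta}+o(1)\Big)L .$$
The expected number of exceptional cycles is at most $\beta/(1-\beta)$. They add $o(L)$ to the expected cost, uniformly in $\nu$. The expected total number of attempts is at most $2M$.

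**Step 6: correctness.** Consider an attempt with $H^\star(\omega_k)\ne H^\star(\nu)$. Let $\Lambda$ be the running sum of this candidate's $\psi_\nu$ over the transitions of the attempt. Under $\nu$, the process $e^\Lambda$ is a nonnegative martingale that starts at one.

If all $G_k$ stages pass, then (10) gives
$$\Lambda\ge\gamma_kG_kNdb\ge L+\log(2M).$$
By Ville's inequality, this has conditional probability at most $\delta/(2M)$. Summing over the attempts bounds the error by $\delta$.

Finally, $T_h$ is bounded, and we may let $\eta\to0$ sufficiently slowly as $\delta\to0$. This proves the uniform upper bound. Integrating it over the prior completes the proof of Theorem 3.1. ∎

### A.5 Attaining the exponent in Theorem 3.2

Write $\Omega=\{+,-\}$, and relabel the arms so that arm 1 has distinct atomless laws $P_+$ and $P_-$. Let $\bar P=(P_++P_-)/2$, and write $dP_\pm/d\bar P=1\pm\chi$. The function $\chi$ has mean zero and is not almost surely zero. Hence, for some $\alpha\in(0,1)$, both $\{\chi\ge\alpha\}$ and $\{\chi\le-\alpha\}$ have $\bar P$-mass at least $\alpha$.

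**Step 1: the machine.** Fix $\rho\in(0,\log K)$ and use the code of the uniform policy. There is only one state, so every payload is legible. Set
$$B=\lfloor q^d/3\rfloor=L^{\rho/h+o(1)},\qquad R=\left\lceil\frac{L}{B\log(1+\alpha)}\right\rceil=L^{1-\rho/h+o(1)}.$$
Since $\bar P$ is atomless, we can choose disjoint sets $E_1^\pm,\dots,E_R^\pm\subset\{\pm\chi\ge\alpha\}$, each of $\bar P$-mass $\alpha/R$.

From each sweep, use only the observation produced by the first pull of arm 1 in the marker of its last frame. These pulls occur at deterministic times, so the designated observations are i.i.d.

A *trial* reads successive designated observations. It succeeds with sign $\epsilon\in\{+,-\}$ if they fall in $E_1^\epsilon,\dots,E_R^\epsilon$, in this order. It fails as soon as neither sign remains possible. The next trial starts with the next designated observation. Each success moves the counter by one in the direction of its sign. When the counter reaches $\pm B$, the machine announces $H^\star(\pm)$.

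The register needs only one bit, which says whether a trial is in progress. If one is, the previous designated observation identifies its sign and position. That observation lies in the last $d+2$ frames, so Lemma A.4 applies.

**Step 2: error and cost.** In environment $\epsilon$, a trial succeeds with sign $\epsilon$ with probability at least $((1+\alpha)\alpha/R)^R$. It succeeds with the opposite sign with probability at most $(\alpha/R)^R$. The gambler's ruin formula bounds the error by
$$(1+\alpha)^{-RB}\le\delta .$$

For small $\delta$, each move of the counter has drift at least $1/2$ in the correct direction. The expected number of moves is therefore at most $2B$. Each trial uses at most $RN$ queries, so
$$\mathbb E_\epsilon[\tau]\le2B\,(R/\alpha)^R\,RN=\exp\big(L^{1-\rho/h+o(1)}\big).$$
Letting $\rho\uparrow\log K$ matches (3). ∎
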